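\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\truez}{\vec{z}^{\star}}

\title{A Short Proof of Efficient Parameter Estimation for\\
Truncated Boolean Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

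\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Fotakis, Kalavasis and Tzamos (COLT 2020) on learning a product distribution on $\{0,1\}^d$ from samples conditioned on a set $S$. If $S$ has mass at least $\alpha$ and the samples are $\lambda$-anti-concentrated, their algorithm finds the natural parameters to accuracy $\eps$ with $\poly(1/\alpha)^{\poly(1/\lambda)}\cdot\widetilde O(d/\eps^2)$ samples and membership queries.

We give a self-contained proof that consists of two short lemmas and one recursion. The idea is to stop the rejection sampler inside Stochastic Gradient Descent after a fixed number of trials and to continue with an untruncated sample. Up to a negligible error, the expected step then points towards the true parameters from every point of $\reals^d$, so no warm start, projection set or strong convexity is needed. The proof also gives a better bound. Up to logarithmic factors, $d/(\lambda^6\eps^2)$ samples and $d/(\alpha\lambda^6\eps^2)$ queries suffice. This answers the question of Fotakis, Kalavasis and Tzamos about inverse polynomial $\lambda$.
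\end{abstract}

\section{Introduction}
\label{s:intro}

A data set is truncated when observations outside some set $S$ are never recorded. The statistical task is to recover the whole distribution from the part that remains visible. Daskalakis, Gouleakis, Tzamos and Zampetakis~\cite{DGTZ18} solved this task efficiently for high-dimensional Gaussians, by running Projected Stochastic Gradient Descent (SGD) on the negative log-likelihood. Fotakis, Kalavasis and Tzamos~\cite{FKT20} brought the method to the Boolean hypercube.

Most of the work in these analyses goes into keeping the iterates in a safe region. A stochastic gradient requires a sample from the current hypothesis conditioned on $S$, and rejection sampling is slow if that hypothesis gives $S$ little mass. The likelihood may also be nearly flat far from its optimum. The proof in~\cite{FKT20} therefore computes a warm start and finds a ball around it that contains the true parameters. It then transfers the mass and anti-concentration assumptions to every point of the ball, deduces strong convexity, and applies a convergence theorem for Projected SGD. This takes eleven lemmas (Lemmas~5--15 there), and the transfer loses a factor exponential in $\poly(1/\lambda)$. We show that, after a small change to the sampler, no safe region is needed.

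\paragraph{Our Setting.}
The model is that of~\cite[Theorem~4]{FKT20}. We observe samples from a Boolean product distribution with unknown logit vector $\truez\in\reals^d$, conditioned on a set $S$ in which we can test membership. The set has mass at least $\alpha$, and every open slab of width $2\lambda$ misses at least a $\lambda$ fraction of the conditional distribution. We want to find $\truez$ up to Euclidean distance $\eps$.

\paragraph{Our Contributions.}
We prove the main theorem of~\cite{FKT20} in the following stronger form (see Theorem~\ref{thm:main}).

\begin{inftheorem}
Unprojected SGD, started at the origin, estimates $\truez$ within distance $\eps$ with probability $99\%$. Up to logarithmic factors, it uses $d/(\lambda^6\eps^2)$ truncated samples and $d/(\alpha\lambda^6\eps^2)$ membership queries.
\end{inftheorem}

Our algorithm allows the rejection sampler slightly more than $1/\alpha$ trials. If they all miss $S$, it uses an \emph{untruncated} sample from the current hypothesis. This amounts to a gradient step for the ordinary negative log-likelihood, the one that ignores truncation. To see why such a step helps, note that
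\[
\text{ordinary negative log-likelihood}
=\text{truncated negative log-likelihood}+\log\frac{1}{\text{mass of }S}\,.
\]
A hypothesis that gives $S$ less mass than $\truez$ does is thus worse than $\truez$ for \emph{both} objectives. Both are convex, so either kind of step points towards $\truez$ in expectation. Every other hypothesis gives $S$ mass at least $\alpha$, and then the sampler almost never runs out of trials. Lemma~\ref{lem:drift} makes this precise using only the nonnegativity of the KL divergence.

As a result, the mass and anti-concentration conditions are needed only at $\truez$, where they are assumed. This removes the exponential loss along with the transfer lemmas. In particular, the algorithm runs in polynomial time when $\alpha$ and $\lambda$ are inverse polynomial in $d$. The case of inverse polynomial $\lambda$ was left open in~\cite[Section~5]{FKT20} and raised again in~\cite{CP26}.

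\paragraph{Related Work.}
The update direction that we use, a data point minus a model sample, is that of~\cite{DGTZ18,FKT20}. Lee, Wibisono and Zampetakis~\cite{LWZ23} extend Projected SGD to truncated log-concave exponential families, and Zampetakis and Zhou~\cite{ZZ25} give a differentially private version. Both rely on strong convexity over a projection set.

The work closest in spirit is that of Karatapanis, Kontonis and Tzamos~\cite{KKT25}, who obtain running time and query complexity polynomial in $1/\alpha$ for truncated exponential families. Polynomial dependence on $1/\alpha$ is therefore not new. Neither is the comparison of the two likelihoods displayed above, which, as we understand it, serves there to confine the optimization to a region where $S$ has large mass. Capping a rejection sampler is also routine, but reaching the cap is normally treated as a failure. What we believe to be new is that a step taken after reaching the cap still makes progress, so that confinement can be dropped.

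Chauhan and Panageas~\cite{CP26} learn truncated Boolean product distributions with no assumption on the mass of $S$. They assume instead that $S$ is well connected under flips of few coordinates. Their results and ours are incomparable, since our number of queries grows with $1/\alpha$.

Finally, geometrically decreasing step sizes go back to Goffin~\cite{Gof77} and Shor~\cite{Sho85}; see Davis, Drusvyatskiy and Charisopoulos~\cite{DDC19} for the stochastic setting. Our last step is a standard supermartingale-type calculation for such a schedule, which we carry out in full.

\section{Preliminaries}
\label{s:prelim}

Our notation mostly follows~\cite{FKT20}. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

\paragraph{Boolean Product Distribution.}
For $\vec z\in\reals^d$, the distribution $\D(\vec z)$ on $\{0,1\}^d$ has independent coordinates, and the $i$-th one equals $1$ with probability $1/(1+e^{-z_i})$. Its mass function is
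\begin{equation}\label{eq:family}
\D(\vec z;\vec x)=\exp\big(\vec z^T\vec x-A(\vec z)\big)\,,
\qquad A(\vec z)=\sum_{i=1}^d\log(1+e^{z_i})\,.
\end{equation}

\paragraph{Truncated Boolean Product Distribution.}
Fix a nonempty set $S\subseteq\{0,1\}^d$. We write $\D(\vec z;S)>0$ for its mass under $\D(\vec z)$, and $\D_S(\vec z)$ for $\D(\vec z)$ conditioned on $S$. The data are independent samples from $\D_S(\truez)$, whose mean we denote by $\vec\mu$.

\paragraph{Notions of Distance between Distributions.}
We write $D_{TV}$ for total variation distance and $D_{KL}(\mathcal P\parallel\mathcal Q)=\E_{\vec x\sim\mathcal P}[\log(\mathcal P(\vec x)/\mathcal Q(\vec x))]\geq 0$ for the KL divergence. The distribution $\D_S(\truez+\vec u)$ is $\D_S(\truez)$ reweighted by $e^{\vec u^T\vec x}$ and normalized. Hence
\begin{equation}\label{eq:psi}
\psi(\vec u):=D_{KL}\big(\D_S(\truez)\parallel\D_S(\truez+\vec u)\big)
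=\log\E_{\vec x\sim\D_S(\truez)}\big[e^{\vec u^T(\vec x-\vec\mu)}\big]\,.
\end{equation}
The next bound is standard (see~\cite{FKT20,CP26}), and we recall its proof in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:tv}
For every $\vec z\in\reals^d$, we have $D_{TV}(\D(\truez),\D(\vec z))\leq\|\vec z-\truez\|/4$.
\end{proposition}

\paragraph{Assumptions.}
The following are Assumptions~2, 3 and~4 of~\cite{FKT20}. As in that paper, the algorithm's parameters may depend on $\alpha$ and $\lambda$.

\begin{assumption}[Oracle]\label{as:oracle}
We can query whether any given $\vec x\in\{0,1\}^d$ belongs to $S$.
\end{assumption}

\begin{assumption}[Anti-concentration]\label{as:anticon}
For some $\lambda>0$, every unit vector $\vec w\in\reals^d$ and every $c\in\reals$ satisfy $\Pr_{\vec x\sim\D_S(\truez)}[\,|\vec w^T\vec x-c|\geq\lambda\,]\geq\lambda$.
\end{assumption}

\begin{assumption}[Mass]\label{as:mass}
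For some $\alpha>0$, we have $\D(\truez;S)\geq\alpha$.
\end{assumption}

Apply Assumption~\ref{as:anticon} to the $i$-th coordinate vector with $c\in\{0,1\}$. Each of the two values of $x_i$ has probability at least $\lambda$ under $\D_S(\truez)$, and so at least $\alpha\lambda$ under $\D(\truez)$. Thus $\lambda\leq1/2$ and $e^{|z_i^\star|}\leq 1/(\alpha\lambda)$, which gives
\begin{equation}\label{eq:norm}
\|\truez\|\leq\sqrt d\,\log\frac1{\alpha\lambda}\,.
\end{equation}

\section{SGD for Learning Truncated Boolean Product Distributions}
\label{s:sgd}

Given an accuracy $\eps\in(0,1]$, Algorithm~\ref{algo:sgd} uses the parameters
\begin{equation}\label{eq:params}
\begin{aligned}
R&=20\sqrt d\,\log\frac1{\alpha\lambda}\,, &\qquad
L&=\log\frac R\eps\,, &\qquad
a&=\frac{\lambda^3\eps}{4}\,,\\[3pt]
M&=\left\lceil\frac{400\,dL^2}{a^2}\right\rceil, &
k&=\left\lceil\frac1\alpha\log\frac M\alpha\right\rceil, &
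\gamma&=\frac{L}{aM}\,.
\end{aligned}
\end{equation}

\begin{algorithm}[ht]
\caption{SGD with capped rejection sampling}\label{algo:sgd}
\begin{algorithmic}[1]
\Procedure{Draw}{$\vec z$}
  \For{$j=1,\ldots,k$}
    \State Sample $\vec y\sim\D(\vec z)$
    \If{$\vec y\in S$} \textbf{return} $\vec y$ \EndIf
  \EndFor
  \State \textbf{return} a fresh sample from $\D(\vec z)$ \Comment{\emph{It need not lie in $S$.}}
\EndProcedure
\Statex
\Procedure{SGD}{}
  \State $\vec z^{(0)}\gets\vec 0$
  \For{$t=0,\ldots,M-1$}
    \State Sample $\vec x\sim\D_S(\truez)$ and let $\vec y\gets\textsc{Draw}(\vec z^{(t)})$
    \State $\vec z^{(t+1)}\gets\vec z^{(t)}+\gamma\rho_t\,(\vec x-\vec y)$, where $\rho_t=Re^{-a\gamma t}$
  \EndFor
  \State \textbf{return} $\widehat{\vec z}\gets\vec z^{(M)}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:oracle}--\ref{as:mass} hold and let $\eps\in(0,1]$. With probability at least $99\%$, the output of Algorithm~\ref{algo:sgd} satisfies
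\[
\|\widehat{\vec z}-\truez\|\leq\eps
\qquad\text{and}\qquad
D_{TV}(\D(\truez),\D(\widehat{\vec z}))\leq\eps/4\,.
\]
The numbers of truncated samples and of membership queries are always at most
\[
M=O\Big(\frac{d}{\lambda^6\eps^2}\log^2\frac{d}{\alpha\lambda\eps}\Big)
\qquad\text{and}\qquad
kM=O\Big(\frac{d}{\alpha\lambda^6\eps^2}\log^3\frac{d}{\alpha\lambda\eps}\Big)\,,
\]
respectively, and the running time is $O(dkM)$.
\end{theorem}

The running time counts arithmetic operations, evaluations of elementary functions and Bernoulli draws at unit cost.

Both $M$ and $kM$ are $\poly(1/(\alpha\lambda))\cdot\widetilde O(d/\eps^2)$, which is at most $(2/\alpha)^{O(1/\lambda)}\cdot\widetilde O(d/\eps^2)$. So Theorem~\ref{thm:main} implies~\cite[Theorem~4]{FKT20}, which asserts that some algorithm achieves these guarantees with $\poly(1/\alpha)^{\poly(1/\lambda)}\cdot\widetilde O(d/\eps^2)$ samples and queries. (For $\eps>1$, run the algorithm with $\eps=1$. The resulting $\widetilde O(d)$ cost is also paid in~\cite{FKT20}, by the initialization alone.) The usual majority argument, given in Appendix~\ref{app:proofs}, raises the confidence.

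\begin{corollary}\label{cor:boost}
For any $\delta\in(0,1)$, the guarantees of Theorem~\ref{thm:main} can be achieved with probability at least $1-\delta$ from $\lceil\log(1/\delta)\rceil$ runs of Algorithm~\ref{algo:sgd} with accuracy $\eps/3$.
\end{corollary}

\subsection{Unprojected SGD: Algorithm's Description}

Each step moves the hypothesis along the difference between a data point and the output of \textsc{Draw}. If one of the $k$ trials succeeds, that output has law $\D_S(\vec z)$, and otherwise it has law $\D(\vec z)$. Therefore
\begin{equation}\label{eq:mixture}
\textsc{Draw}(\vec z)\sim(1-\tau)\,\D_S(\vec z)+\tau\,\D(\vec z)\,,
\qquad\text{where }\tau=(1-\D(\vec z;S))^k\,.
\end{equation}
The weight $\tau$ may be close to $1$, since $S$ can have exponentially small mass under $\D(\vec 0)$.

The number $\rho_t$ is the error that we tolerate at time $t$. It decreases geometrically from $\rho_0=R$ to $\rho_M=\eps$, and the step size is proportional to it.

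\section{Unprojected SGD: Theoretical Analysis}
\label{s:analysis}

The proof of Theorem~\ref{thm:main} has three parts.
\begin{itemize}
\item \textbf{Direction of the expected step.} At any point $\truez+\vec u$, the expected step has inner product at least $\psi(\vec u)-1/M$ with $-\vec u$ (Lemma~\ref{lem:drift}).
\item \textbf{Growth of the divergence.} Anti-concentration bounds $\psi(\vec u)$ from below in terms of $\|\vec u\|$ (Lemma~\ref{lem:growth}).
\item \textbf{Analysis of SGD.} Together, these bounds make the error shrink as fast as $\rho_t$ (Section~\ref{subs:analysis}).
\end{itemize}

\subsection{Direction of the Expected Step}

\begin{lemma}[Drift]\label{lem:drift}
Let $\vec z=\truez+\vec u$ be any point of $\reals^d$, and let $\vec y=\textup{\textsc{Draw}}(\vec z)$. Then
\[
\vec u^T(\E[\vec y]-\vec\mu)\geq\psi(\vec u)-1/M\,.
\]
\end{lemma}

\begin{proof}
Let
\[
r(\vec x)=\log\frac{\D(\vec z;\vec x)}{\D(\truez;\vec x)}
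\qquad\text{and}\qquad
b=\log\frac{\D(\vec z;S)}{\D(\truez;S)}\,.
\]
On $S$, the log-likelihood ratio of $\D_S(\vec z)$ to $\D_S(\truez)$ is $r-b$. Hence
\begin{align*}
\mathbb E_{\D(\vec z)}[r]&=D_{KL}(\D(\vec z)\parallel\D(\truez))\geq0\,,\\
\mathbb E_{\D_S(\vec z)}[r]&=b+D_{KL}(\D_S(\vec z)\parallel\D_S(\truez))\geq b\,,\\
\mathbb E_{\D_S(\truez)}[r]&=b-D_{KL}(\D_S(\truez)\parallel\D_S(\vec z))=b-\psi(\vec u)\,.
\end{align*}
By \eqref{eq:family}, $r(\vec x)$ equals $\vec u^T\vec x$ plus a constant. So \eqref{eq:mixture} gives
\[
\vec u^T(\E[\vec y]-\vec\mu)
=\E[r(\vec y)]-\mathbb E_{\D_S(\truez)}[r]
\geq(1-\tau)b-\big(b-\psi(\vec u)\big)
=\psi(\vec u)-\tau b\,.
\]
If $b\leq0$, we are done. Otherwise $\D(\vec z;S)>\D(\truez;S)\geq\alpha$, so $\tau\leq e^{-\alpha k}\leq\alpha/M$. Since $b\leq\log(1/\alpha)\leq1/\alpha$, we get $\tau b\leq1/M$.
\end{proof}

\subsection{Growth of the Divergence}

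\begin{lemma}[Growth]\label{lem:growth}
If $\rho\geq\eps$ and $\|\vec u\|\leq\rho$, then $\psi(\vec u)\geq a\|\vec u\|^2/\rho$.
\end{lemma}

\begin{proof}
Let $\vec v=(\eps/\rho)\vec u$ and $s=\lambda\|\vec v\|\leq1$. For $\vec x\sim\D_S(\truez)$, the variable $W=\vec v^T(\vec x-\vec\mu)$ has mean zero, and $\Pr[|W|\geq s]\geq\lambda$ by Assumption~\ref{as:anticon}. The function $h(w)=e^w-1-w$ is nonnegative and increases as $w$ moves away from $0$ in either direction. Moreover, $h(\pm s)\geq s^2/2-s^3/6\geq s^2/3$. By \eqref{eq:psi},
\[
\psi(\vec v)=\log\big(1+\E[h(W)]\big)
\geq\log\Big(1+\frac{\lambda s^2}{3}\Big)
\geq\frac{\lambda s^2}{4}=\frac{\lambda^3\|\vec v\|^2}{4}\,,
\]
where we used $\log(1+q)\geq 3q/4$ for $q\in[0,1/3]$. Finally, Jensen's inequality for the concave map $q\mapsto q^{\eps/\rho}$ gives $\psi(\vec v)\leq(\eps/\rho)\psi(\vec u)$. Thus $\psi(\vec u)\geq(\rho/\eps)\lambda^3\|\vec v\|^2/4=a\|\vec u\|^2/\rho$.
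\end{proof}

\subsection{Analysis of SGD}
\label{subs:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $R\geq20\log2$, we have $L\geq1$. Hence \eqref{eq:params} gives $a\gamma=L/M\leq1/400$ and $\gamma\rho_t\geq\gamma\eps=4L/(\lambda^3M)\geq2/M$ for all $t\leq M$. Let
\[
\vec u_t=\vec z^{(t)}-\truez
\qquad\text{and}\qquad
\Phi_t=\min\big\{1,\ \|\vec u_t\|^2/\rho_t^2\big\}\,.
\]
We claim that, for every $t<M$,
\begin{equation}\label{eq:potential}
\E[\Phi_{t+1}\mid\vec u_t]\leq\Phi_t+3\gamma^2d\,.
\end{equation}
If $\|\vec u_t\|>\rho_t$, this holds because $\Phi_{t+1}\leq1=\Phi_t$. Otherwise, we expand the square and use $\|\vec x-\vec y\|^2\leq d$, then Lemmas~\ref{lem:drift} and~\ref{lem:growth}, and then $2/M\leq\gamma\rho_t$:
\begin{align*}
\E\big[\|\vec u_{t+1}\|^2\mid\vec u_t\big]
&\leq\|\vec u_t\|^2-2\gamma\rho_t\,\vec u_t^T\big(\E[\vec y\mid\vec u_t]-\vec\mu\big)+\gamma^2\rho_t^2d\\
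&\leq(1-2a\gamma)\|\vec u_t\|^2+2\gamma\rho_t/M+\gamma^2\rho_t^2d\\
&\leq e^{-2a\gamma}\|\vec u_t\|^2+2\gamma^2\rho_t^2d\,.
\end{align*}
Dividing by $\rho_{t+1}^2=e^{-2a\gamma}\rho_t^2$ and using $e^{2a\gamma}\leq3/2$ proves \eqref{eq:potential}.

By \eqref{eq:norm}, $\Phi_0\leq1/400$. Since $\rho_M=\eps$, the event $\|\vec u_M\|>\eps$ forces $\Phi_M=1$. Taking expectations in \eqref{eq:potential} and summing over $t$, we obtain
\[
\Pr\big[\|\widehat{\vec z}-\truez\|>\eps\big]
\leq\E[\Phi_M]
\leq\frac1{400}+3M\gamma^2d
=\frac1{400}+\frac{3dL^2}{a^2M}
\leq\frac1{100}\,.
\]
Proposition~\ref{prop:tv} gives the bound on total variation distance. Each of the $M$ steps uses one truncated sample, at most $k$ queries and $O(dk)$ operations, so the resource bounds follow from \eqref{eq:params}.
\end{proof}

\appendix
\section{Appendix: Deferred Proofs}
\label{app:proofs}

Both arguments below are standard.

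\begin{proof}[Proof of Proposition~\ref{prop:tv}]
The mean of $\D(\truez)$ is $\nabla A(\truez)$. The Hessian of $A$ is diagonal, and its diagonal entries are Bernoulli variances, hence at most $1/4$. By \eqref{eq:family} and Taylor's theorem,
\[
D_{KL}(\D(\truez)\parallel\D(\vec z))
=A(\vec z)-A(\truez)-\nabla A(\truez)^T(\vec z-\truez)
\leq\|\vec z-\truez\|^2/8\,.
\]
Now apply Pinsker's inequality, $D_{TV}\leq\sqrt{D_{KL}/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boost}]
Make $N=\lceil\log(1/\delta)\rceil$ independent runs. Return an output that is within $2\eps/3$ of more than half of the $N$ outputs, or any output if there is none. Call an output \emph{good} if it is within $\eps/3$ of $\truez$. By Theorem~\ref{thm:main}, more than half of the outputs are good, except with probability at most $2^N100^{-N/2}=5^{-N}\leq\delta$. In that case every good output qualifies. Moreover, every qualifying output is within $2\eps/3$ of a good one, and hence within $\eps$ of $\truez$. Proposition~\ref{prop:tv} again gives the bound on total variation distance.
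\end{proof}

\end{document}
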